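# Generic uniqueness of the Connection Point between two valleys, and the smoothness it requires

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether two valleys that merge in a nonlinear programming problem do so at a single Connection Point, for almost every linear perturbation of the objective. Suppose the level sets are compact, the data are continuously differentiable, and the feasible region has dimension $d$ and satisfies the Mangasarian–Fromovitz condition. The answer is yes if $d\le 2$, and also if the data are of class $C^s$ with $s>2-2/d$. For every $d\ge2$ and $0<s<2-2/d$ we build a $C^s$ function on $\mathbb R^d$ for which the answer is no.

## 1. Introduction

This article is about the way in which the components of the level sets join one another in the problem

$$\begin{aligned}&\min\ f^a(x)=f(x)+a\cdot x\\ \text{subject to }\ &h_i(x)=0,\quad i=1,\dots,m,\\ &g_j(x)\le0,\quad j=1,\dots,p.\end{aligned}\tag{1.1}$$

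Here $x\in\mathbb R^n$, and we call the vector $a\in\mathbb R^n$ the *tilt*. We write $F$ for the feasible region, $d=n-m$ and

$$f^a_{<c}=\{x\in F\text{ with }f^a(x)<c\},\qquad f^a_{\le c}=\{x\in F\text{ with }f^a(x)\le c\}.$$

Motivated by likelihood maximization [9], Mascarenhas [10] related the uniqueness of local minimizers to *Connection Points*. A point $x\in F$ with $f^a(x)=c$ is a Connection Point if $f^a_{<c}$ is the union of two disjoint relatively open sets, both with $x$ in their closure. The basic examples are the points where two components of $f^a_{<c}$ touch.

**Definition 1.1** *A Valley at level $c$ is a connected component of $f^a_{<c}$. Two different Valleys merge at level $c$ if they lie in the same component of $f^a_{\le c}$.* □

Valleys can merge without touching, for instance through the flat regions that [10] calls Bridges. They can also touch along a large set. Bridges require non strict local minimizers, and for almost every tilt a continuous function has none (lemma 2.1). In exponential families the data enter the likelihood precisely as a tilt. It is then natural to ask whether a tilt does for Connection Points what it does for minimizers:

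> For almost every tilt, do two merging Valleys touch at exactly one point?

For minimizers continuity is enough. For Connection Points the answer depends on smoothness, and it changes at $2-2/d$ derivatives.

**Definition 1.2** *Problem (1.1) satisfies the Smoothness Condition if $f$, $h_i$ and $g_j$ are $C^1$ in $\mathbb R^n$ and, in case $d\ge3$, each of these functions $\psi$ satisfies*

$$\|\nabla\psi(x)-\nabla\psi(y)\|=o\big(\|x-y\|^{1-2/d}\big)$$

*as $\|x-y\|\to0$, uniformly on bounded sets.* □

As usual, $C^s$ means locally Hölder with exponent $s$ when $0<s<1$. When $1<s<2$ it means that the gradient is $C^{s-1}$. Thus $C^s$ data with $s\geq 1$ and $s>2-2/d$ satisfy the Smoothness Condition. A *continuum* is a nonempty compact connected set.

**Theorem 1.1** *Suppose problem (1.1) satisfies the Smoothness Condition and the Mangasarian–Fromovitz constraint qualification holds at every point of $F$. Then almost every $a\in\mathbb R^n$ has the following property. If $f^a_{\le c}$ is compact and some Valleys merge at level $c$, then there is a point $x^*=x^*(a,c)$ such that, for every pair $A,B$ of Valleys merging at this level and all $u\in A$ and $v\in B$,*

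*(i) $\overline A\cap\overline B=\{x^*\}$.*

*(ii) Every connected subset of $f^a_{\le c}$ containing $u$ and $v$ contains $x^*$.*

*(iii) There is a path in $F$ from $u$ to $v$ on which $f^a<c$ except at $x^*$.*

*(iv) The mountain pass value*
$$a'\mapsto\inf\big\{\max\nolimits_Z f^{a'}\text{ for continua }Z\subset F\text{ containing }u\text{ and }v\big\}$$
*is differentiable at $a$, with gradient $x^*$.* □

**Theorem 1.2** *If $n\ge2$ and $0<s<2-2/n$ then there is $f\in C^s(\mathbb R^n)$, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, such that for almost every $a\in[0,1]^n$ the unconstrained function $f^a$ has two Valleys, at the same level, whose closures share a segment of length two.* □

Every point of this segment is a Connection Point. By adding $m$ variables and constraining them to be zero, we see that the exponent $2-2/d$ cannot be lowered for any $d\ge2$ and $m\ge0$.

The structure of the critical set in the Mountain Pass Lemma [1] was studied for a fixed function by Hofer [7] and by Pucci and Serrin [12]. Lewis and Pang [8] also work with points in the closure of two components, and discuss when they are the highest points of paths. The closest results on tilts that we know show that the critical points become isolated. They are the classical theorem that almost every tilt of a $C^2$ function is a Morse function (see [6]), its version for smooth programs by Spingarn and Rockafellar [14], and the semi-algebraic theory of Drusvyatskiy, Ioffe and Lewis [3]. This approach is not available in $C^s$ for any $s<2$, where every tilt in a cube may have uncountably many critical points (example 3.1).

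We borrow several ideas. Differentiating a minimax value with respect to a parameter goes back to Struwe [16]. For smooth functions, the fact that this derivative selects a critical point underlies the graph selectors of Sikorav and Chaperon [2]. Our covering argument is in the spirit of Eilenberg's inequality [4], and our example is built along an arc like Whitney's [17].

We do not decide the borderline case with $O$ instead of $o$ in definition 1.2, nor the case of Lipschitz functions when $d=2$. Notice also that theorem 1.1 concerns Connection Points between merging Valleys. The definition in [10] includes points at which infinitely many Valleys merely accumulate, and we claim nothing about those.

Sections 2, 3 and 4 present the three ingredients of theorem 1.1: minimax values, a Sard theorem and a topological argument. Section 5 describes the function in theorem 1.2. The proofs are collected in section 6.

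## 2. Tilts and minimax values

In this section $F\subset\mathbb R^n$ is closed and $f$ is only continuous. We write $\mathbb B_\varepsilon(x)$ for the closed ball with center $x$ and radius $\varepsilon$, and call it *rational* if $x$ and $\varepsilon$ are rational. We start with a standard consequence of convex analysis.

**Lemma 2.1** *For almost every $a$ all local minimizers of $f^a$ in $F$ are strict.* □

The reason is that the minimum of $f^a$ in a ball is a concave function of $a$, whose gradient is the minimizer. Mountain pass values need not be concave, but they are Lipschitz. Fix a countable dense set $F_0\subset F$.

**Definition 2.1** *Let $D$ be a rational ball and suppose that $u,v\in F_0$ lie in a continuum contained in $F\cap D$. We call*

$$\mu(a)=\inf\big\{\max\nolimits_Z f^a\text{ for continua }Z\subset F\cap D\text{ containing }u\text{ and }v\big\}$$

*a Minimax Function of $D$.* □

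There are countably many Minimax Functions.

**Lemma 2.2** *A Minimax Function $\mu$ of $D$ is Lipschitz, and $\nabla\mu(a)\in D$ whenever this gradient exists. If $F$ is locally path connected and the interior of $D$ contains a continuum $Z\subset f^a_{\le c}$ which meets two Valleys at level $c$, then $\mu(a)=c$ for some Minimax Function $\mu$ of $D$.* □

These gradients locate the merges that take place in arbitrarily small balls.

**Definition 2.2** *The point $x$ is a Local Pass of $f^a$ at level $c$ if, for every $\varepsilon>0$, the set $f^a_{\le c}\cap\mathbb B_\varepsilon(x)$ contains a continuum which meets two Valleys at level $c$.* □

**Theorem 2.1** *If $F$ is locally path connected then, for almost every $a$, the function $f^a$ has at most one Local Pass at each level $c$. When it exists, this point is $\nabla\mu(a)$ for every Minimax Function with $\mu(a)=c$.* □

This does not answer our question, because a point in the closure of two Valleys need not be a Local Pass. To reach it from the Valleys inside $f^a_{\le c}$ one may need long detours. The next two sections show how smoothness prevents this.

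## 3. A Sard theorem at the minimax level

Let $K(a,c)$ be the set of Karush–Kuhn–Tucker points $x$ of problem (1.1) with $f^a(x)=c$. With fewer than two derivatives we cannot expect a tilt to leave only a few critical points.

**Example 3.1** Take an integer $N\ge2$ and, for digits $j_k\in\{0,\dots,2N-1\}$, define

$$\chi\Big(\sum_{k\ge1}2j_k(4N)^{-k}\Big)=\sum_{k\ge1}\lfloor j_k/2\rfloor N^{-k}.$$

If two sequences first differ at index $k$ then the arguments differ by at least $(4N)^{-k}$ and the values by at most $N^{1-k}$. Thus $\chi$ has a Hölder extension to $\mathbb R$ with exponent $\log N/\log 4N$, which tends to one as $N$ grows. It takes each value in $[0,1]$ uncountably often. If $f(x)=-\sum_i\int_0^{x_i}\chi$ then $f^a$ has uncountably many critical points for every $a\in[0,1]^n$. □

Fortunately we only need to control one level at a time, and this level is a Lipschitz function of $a$.

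**Theorem 3.1** *Assume the hypotheses of theorem 1.1 and let $\mu:\mathbb R^n\to\mathbb R$ be Lipschitz. For almost every $a$ the set $K(a,\mu(a))$ has zero one dimensional Hausdorff measure. In particular, it is totally disconnected.* □

Here is the origin of the exponent when there are no constraints and $\nabla f$ has modulus of continuity $\omega$. The tilts with a critical point in a given ball of radius $\delta$ lie in a cube of side about $\omega(\delta)$. Unless the ball is close to $\nabla\mu(a)$, the requirement that the critical value be $\mu(a)$ keeps only a fraction $\delta$ of this cube. There are about $\delta^{-n}$ balls, each contributing length $\delta$. The average length is therefore at most of order $\delta^{2-n}\omega(\delta)^n$, which tends to zero when $\omega(\delta)=o(\delta^{1-2/n})$.

## 4. Levels with a totally disconnected critical set

In this section the data are $C^1$ and the Mangasarian–Fromovitz condition holds throughout $F$. We fix $a$ and $c$ and write $X=f^a_{\le c}$ and $K=K(a,c)$. Away from $K$ the level sets are simple.

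**Lemma 4.1** *Given $x\in X-K$ and $\varepsilon>0$, there are a set $U\subset X-K$, open in $X$ and containing $x$, and a path connected set $P\subset f^a_{<c}\cap\mathbb B_\varepsilon(x)$ such that*

$$U\cap f^a_{<c}\subset P\qquad\text{and}\qquad U\subset\overline P.\tag{4.1}$$

*Moreover, $K$ is closed and $F$ is locally path connected.* □

It follows that Valleys are open in $F$. It also follows that each $x\in X-K$ lies in the closure of exactly one Valley $V(x)$, the one containing $P$. When $K$ is totally disconnected, part of this good behavior extends to its points.

**Lemma 4.2** *Suppose $X$ is compact and $K$ is totally disconnected.*

*(a) If $X_0$ is a component of $X$ with more than one point, then each $x\in X_0$ has arbitrarily small neighborhoods in $X_0$ which are continua.*

*(b) If $A$ is a Valley and $x\in\overline A-A$ then $A\cup\{x\}$ is path connected.* □

**Theorem 4.1** *Suppose $X$ is compact, $K$ is totally disconnected and there is at most one Local Pass at level $c$. If the Valleys $A$ and $B$ merge at this level then there is a Local Pass $x^*$, and it satisfies items (i)–(iii) in theorem 1.1.* □

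## 5. A segment of Connection Points

We now describe the function in theorem 1.2. Increasing $s$ if necessary, we assume that $1<s<2-2/n$ when $n\ge3$. When $n=2$ we have $0<s<1$. Put $\nu=n-1$ and write $x=(t,y)$ and $a=(b,q)$, with $y,q\in\mathbb R^\nu$.

The landscape is a canyon that follows an arc in the $y$ space. It is crossed by dams $[-1,1]\times\{y\}$, one for each $y$ in a Cantor set, and the crest of each dam is straight. A typical tilt makes one crest horizontal at some level $c$, while all nearby dams can be crossed below this level.

Take an even integer $N$ and define

$$R=N^{n-2},\qquad W=N^2,\qquad S=W^\nu,\qquad\lambda=\frac1{8RW},$$

so that $\lambda/R=1/(8S)$. Since $s<2-2/n$, we can fix $N$ so large that

$$S^{-1}\le\lambda^s\qquad\text{and, if }n\ge3,\qquad R^{-1}\le\lambda^{s-1}.\tag{5.1}$$

In this construction $C$ denotes positive constants which do not depend on the tilt, or on the points and sequences involved.

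For $r\in\{0,\dots,R-1\}$ and $w\in\{1,\dots,W\}$ let

$$z(r,w)=3Wr+(-1)^rw.$$

These are distinct integers in $[1,3RW-1]$, and $z(r',w')>z(r,w)$ whenever $r'>r$. We apply $z$ to vectors coordinate by coordinate. The $L=(RW)^\nu$ maps $y\mapsto\lambda(z(r,w)+y)$, which we call $T_1,\dots,T_L$, send $Q=[0,1/2]^\nu$ to cubes in its interior that are at least $\lambda/2$ apart.

Fix a bijection $\iota:\{1,\dots,W\}^\nu\to\{0,\dots,S-1\}$. To each sequence $\sigma=(r_k,w_k)_{k\ge1}$ of vector digits we associate

$$b(\sigma)=\sum_k\iota(w_k)S^{-k},\qquad q(\sigma)=\sum_kr_kR^{-k},\qquad y(\sigma)=\sum_k\lambda^kz(r_k,w_k).$$

The points $y(\sigma)$ form a Cantor set $Y=\bigcup_iT_i(Y)\subset Q$. If $\sigma$ and $\sigma'$ first differ at index $k$ then

$$\|y(\sigma)-y(\sigma')\|\ge\lambda^k/2.\tag{5.2}$$

For $\tau\in[0,1)$ let $\rho_k(\tau)=\lfloor R^k\tau\rfloor\bmod R$ be its $k$th digit in base $R$. When $n=2$ we have $R=1$, so these digits and $q(\sigma)$ are zero. Writing $w$ for the sequence $(w_k)$ in $\sigma$, define for $q\in[0,1]^\nu$

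$$\eta_i(w,\tau)=\sum_k\lambda^kz(\rho_k(\tau),w_{k,i}),\qquad\Phi(w,q)=\sum_{i=1}^\nu\int_0^{q_i}\eta_i(w,\tau)\,d\tau,$$

$$E(\sigma,q)=\Phi(w,q)-\Phi(w,q(\sigma))-(q-q(\sigma))\cdot y(\sigma).$$

The function $\Phi$ will give the level of the horizontal crest. It depends weakly on $w$ and is convex in $q$, in the following quantitative sense.

**Lemma 5.1** *(a) If $w$ and $w'$ agree before index $k$ then $|\Phi(w,q)-\Phi(w',q)|\le C(8S)^{-k}$.*

*(b) If $\sigma$ and $\sigma'$ agree before index $k$ then $|E(\sigma,q(\sigma'))|\le C(8S)^{-k}$.*

*(c) If $n=2$ then $E=0$. If $n\ge3$ then $E(\sigma,q)\ge C^{-1}\|q-q(\sigma)\|^{s/(s-1)}$.* □

These bounds allow us to interpolate the dams.

**Lemma 5.2** *There are $\varphi,\beta\in C^s(\mathbb R^\nu)$ with compact support such that, for all $\sigma$, $q\in[0,1]^\nu$ and $y\in\mathbb R^\nu$,*

$$\varphi(y(\sigma))+q\cdot y(\sigma)=\Phi(w,q)-E(\sigma,q),\tag{5.3}$$

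$$|\varphi(y)-\varphi(y(\sigma))+q(\sigma)\cdot(y-y(\sigma))|+|\beta(y)-b(\sigma)|\le C\|y-y(\sigma)\|^s.\tag{5.4}$$

□

The next lemma provides the course of the canyon.

**Lemma 5.3** *There are an arc $\Gamma$ with $Y\subset\Gamma\subset Q$ and $c_0>0$ such that each $y^*\in Y$ splits $\Gamma$ into closed subarcs $\Gamma_-$ and $\Gamma_+$ with these properties:*

*(a) $\|y_+-y_-\|\ge c_0\|y_--y^*\|$ for all $y_-\in\Gamma_-$ and $y_+\in\Gamma_+$.*

*(b) Each of $\Gamma_-$ and $\Gamma_+$ contains points $y\neq y^*$, arbitrarily close to $y^*$, with $\operatorname{dist}(y,Y)\ge c_0\|y-y^*\|$.* □

Finally, every nonempty closed set $Z\subset\mathbb R^\nu$ has a regularized distance $\Delta_Z$ (see [15], chapter VI, theorem 2). It satisfies $\operatorname{dist}(\cdot,Z)\le\Delta_Z\le C\operatorname{dist}(\cdot,Z)$ and is smooth off $Z$, with derivatives of order $j$ bounded by $C_j\operatorname{dist}(\cdot,Z)^{1-j}$. We define

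$$f(t,y)=\varphi(y)-\beta(y)t-\kappa_1\Delta_Y(y)^s+\kappa_2\Delta_\Gamma(y)^s+(|t|-1)_+^2+\operatorname{dist}(y,Q)^2.\tag{5.5}$$

The term with $\kappa_1$ digs between the dams and the term with $\kappa_2$ raises the walls.

**Theorem 5.1** *There are $\kappa_1,\kappa_2>0$ such that, for almost every $a\in[0,1]^n$, the tilt $f^a$ of the function (5.5) has two Valleys at the same level whose closures contain $[-1,1]\times\{y^*\}$ for some $y^*\in Y$.* □

## 6. Proofs

There is one subsection for each of the previous sections, with theorems proved before lemmas. We use these classical facts:

- A Lipschitz function in $\mathbb R^n$ is differentiable almost everywhere, and its gradient vanishes at almost every point of its zero set ([5], section 3.1).
- *Boundary bumping* ([11], chapter V). If $Z$ is a nonempty proper closed subset of a continuum then every component of $Z$ meets the relative boundary of $Z$. Hence, in a continuum with more than one point, every nonempty open set contains a continuum with more than one point.
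- *Whitney's extension theorem* ([15], chapter VI, theorems 3 and 4). Let $Y$ be compact and $1<s<2$. If $|\varphi(y')-\varphi(y)-\xi(y)\cdot(y'-y)|\le C\|y'-y\|^s$ and $\|\xi(y')-\xi(y)\|\le C\|y'-y\|^{s-1}$ in $Y$, then $\varphi$ has a $C^s$ extension with compact support and gradient $\xi$ in $Y$. For $0<s<1$, every $s$-Hölder function in $Y$ has a $C^s$ extension with compact support.

### 6.1 Proofs for section 1.

**Proof of theorem 1.1.** By lemma 4.1, $F$ is locally path connected. Almost every $a$ satisfies the conclusion of theorem 2.1, and that of theorem 3.1 for all Minimax Functions. Fix such an $a$. Suppose that $X=f^a_{\le c}$ is compact and that $A$ and $B$ merge at level $c$.

Take a rational ball $D$ with $X$ in its interior, and points $u_0\in A\cap F_0$ and $v_0\in B\cap F_0$. Some continuum in $X$ contains $u_0$ and $v_0$, and no continuum in $f^a_{<c}$ does. Thus their Minimax Function satisfies $\mu(a)=c$, and $K(a,c)$ is totally disconnected. Theorems 2.1 and 4.1 show that there is exactly one Local Pass $x^*$ at level $c$, that it satisfies (i)–(iii), and that $x^*=\nabla\mu(a)$.

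To prove (iv), join $u$ to $u_0$ by a path in $A$ and $v$ to $v_0$ by a path in $B$. There is $\varepsilon>0$ such that, for all $a'$ near $a$, we have $f^{a'}<c-\varepsilon$ on these paths, $f^{a'}>c+\varepsilon$ in $F\cap\partial D$ and $|\mu(a')-c|<\varepsilon$. A continuum in $F$ which contains $u$ and on which $f^{a'}<c+\varepsilon$ cannot leave $D$. Attaching the two paths to the competing continua, we see that the value in (iv) equals $\mu(a')$ for $a'$ near $a$. □

**Proof of theorem 1.2.** The functions $\Delta_Z^s$ are of class $C^s$. To compare their values (if $s<1$) or gradients (if $s>1$) at $y$ and $y'$, use the bound on the next derivative when $\|y-y'\|<\operatorname{dist}(y,Z)/2$, and bound the two terms separately otherwise. Thus the function (5.5) is of class $C^s$. Since $s<2$ and $\varphi$ and $\beta$ are bounded, it grows quadratically. Theorem 5.1 completes the proof. □

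### 6.2 Proofs for section 2.

**Proof of theorem 2.1.** For almost every $a$ all Minimax Functions are differentiable at $a$, and any two with the same value at $a$ have the same gradient there. Fix such an $a$ and let $x$ be a Local Pass at level $c$. If a rational ball $D$ has $x$ in its interior then lemma 2.2 yields a Minimax Function with $\mu(a)=c$ and $\nabla\mu(a)\in D$. Thus the common gradient of the Minimax Functions with value $c$ lies in all these balls, and it must be $x$. □

**Proof of lemma 2.1.** For each rational ball $D$ meeting $F$, the function $a\mapsto\min_{F\cap D}f^a$ is concave and every minimizer is a supergradient. For almost every $a$ all these functions are differentiable ([13], section 25), so $f^a$ has a unique minimizer in each $F\cap D$. Every local minimizer minimizes $f^a$ in $F\cap D$ for some $D$ that has it in its interior. □

**Proof of lemma 2.2.** The definition gives $\mu(a')-\mu(a)\le\max_{x\in D}(a'-a)\cdot x$. Thus $\mu$ is Lipschitz. If $\nabla\mu(a)$ exists then $\nabla\mu(a)\cdot\xi\le\max_{x\in D}\xi\cdot x$ for all $\xi$, which means that $\nabla\mu(a)\in D$.

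Suppose $Z$ meets the Valleys $A$ and $B$. By local path connectedness we can attach to $Z$ short paths in $A\cap D$ and $B\cap D$ ending at points $u,v\in F_0$. Their Minimax Function satisfies $\mu(a)\le c$. Equality holds because no continuum in $f^a_{<c}$ meets two Valleys. □

### 6.3 Proofs for section 3.

**Proof of theorem 3.1.** We start by splitting the problem in countably many pieces. At a Karush–Kuhn–Tucker point $x$, the vector $\nabla f(x)+a$ lies in the span of the gradients of the active constraints. The $\nabla h_i(x)$ are linearly independent, and we complete them to a basis of this span with vectors $\nabla g_j(x)$, $j\in J$. For $\psi=(h,g_J)$ we get

$$\psi(x)=0,\qquad D\psi(x)\text{ is onto},\qquad\nabla f(x)+a+D\psi(x)^T\xi=0\ \text{ for some }\xi.\tag{6.1}$$

Fix $J$. The first two conditions define a $C^1$ manifold of dimension $k=d-|J|$. If $k=0$ it is countable and we can ignore it. Otherwise it is a countable union of $C^1$ images $M$ of closed $k$ dimensional cubes.

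Fix such an $M$, a vector $e$ which is plus or minus a coordinate vector, rationals $r<r'$ and an integer $l\ge1$. Define the compact sets

$$M'=\{x\in M\text{ with }e\cdot x\le r\},$$
$$\Omega=\{a\text{ with }\|a\|\le l\text{ and }\mu(a+\tau e)-\mu(a)\ge r'\tau\text{ for }0\le\tau\le1/l\}.$$

If $\mu$ is differentiable at $a$ and $x\in M$ differs from $\nabla\mu(a)$, then $x\in M'$ and $a\in\Omega$ for some choice of $e,r,r',l$. It is therefore enough to prove that, for almost every $a\in\Omega$, the set

$$Z(a)=\{x\in M'\text{ which satisfy (6.1) and }f^a(x)=\mu(a)\}$$

has zero length. The constants $C$ below may depend on all these choices, but not on $\delta$.

Let $\omega(\delta)$ be $\delta$ plus the largest modulus of continuity of the gradients of the data in a ball containing $M$. Since $1\le k\le d$, the Smoothness Condition gives

$$\omega(\delta)\to0\qquad\text{and}\qquad\delta^{2-k}\omega(\delta)^k\to0\qquad\text{as }\delta\to0.\tag{6.2}$$

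Take $\delta$ so small that $\omega=\omega(\delta)\le1/l$. Cover $M'$ with at most $C\delta^{-k}$ balls $\mathbb B_\delta(x_i)$, with $x_i\in M'$.

Suppose that $a\in\Omega$ and $x\in Z(a)\cap\mathbb B_\delta(x_i)$. By compactness, the multiplier in (6.1) satisfies $\|\xi\|\le C$. The gradient of the Lagrangian $f^a+\xi\cdot\psi$ vanishes at $x$, so its norm is at most $C\omega$ on the segment from $x$ to $x_i$. The Lagrangian equals $f^a$ at both ends of this segment. Therefore

$$\operatorname{dist}\big(a+\nabla f(x_i),\ \operatorname{range}D\psi(x_i)^T\big)\le C\omega,\tag{6.3}$$

$$|\mu(a)-f(x_i)-a\cdot x_i|\le C\delta\omega.\tag{6.4}$$

Let $\Omega_i$ be the closed set of all $a\in\Omega$ which satisfy (6.3) and (6.4).

The range in (6.3) has dimension $n-k$. Thus $\Omega_i$ is covered by $C\omega^{k-n}$ cubes of side $\omega$ with edges parallel to the axes. If $a$ and $a+\tau e$ lie in $\Omega_i$ and $0\le\tau\le\omega$ then

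$$(r'-r)\tau\le\mu(a+\tau e)-\mu(a)-\tau\,e\cdot x_i\le2C\delta\omega.$$

By Fubini's theorem, the part of $\Omega_i$ in each cube has measure at most $C\delta\omega^n$. Hence $\Omega_i$ has measure at most $C\delta\omega^k$.

Let $N_\delta(a)$ be the number of indices $i$ with $a\in\Omega_i$. The set $Z(a)$ is covered by $N_\delta(a)$ balls of radius $\delta$, and

$$\int_\Omega\delta N_\delta(a)\,da\le C\delta^{2-k}\omega(\delta)^k.$$

By (6.2) and Fatou's lemma along a sequence $\delta\to0$, we have $\liminf\delta N_\delta(a)=0$ for almost every $a\in\Omega$. For these tilts $Z(a)$ has zero length.

Finally, a connected set with two points projects onto a nontrivial interval in some axis, and so it has positive length. □

### 6.4 Proofs for section 4.

**Proof of theorem 4.1.** Let $X_0$ be the component of $X$ containing $A$ and $B$, and let $\Pi$ be the set of Local Passes at level $c$. We claim that each $x\in X_0-\Pi$ lies in the closure of exactly one Valley, and that this closure is a neighborhood of $x$ in $X_0$.

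Take $\varepsilon>0$ such that no continuum in $X\cap\mathbb B_\varepsilon(x)$ meets two Valleys. Lemma 4.2 yields a continuum $Z\subset\mathbb B_{\varepsilon/2}(x)$ which is a neighborhood of $x$ in $X_0$. It has more than one point, so $Z-K$ is dense in $Z$ by boundary bumping.

Given $x_1,x_2\in Z-K$, let $P_1$ and $P_2$ be the sets from lemma 4.1 with radius $\varepsilon/2$. The continuum $Z\cup\overline P_1\cup\overline P_2\subset X\cap\mathbb B_\varepsilon(x)$ meets $V(x_1)$ and $V(x_2)$, so these Valleys coincide. Thus $V$ has a constant value $A'$ in $Z-K$, and $Z\subset\overline{A'}$. Any Valley with $x$ in its closure lies in $X_0$ and meets $Z-K$, so it is $A'$. This proves the claim.

The claim shows that $\overline A-\Pi$ is open in $X_0$ and that $\overline A\cap\overline B\subset\Pi$. The set $\overline A$ is not open in $X_0$, because it misses $B$ and $X_0$ is connected. Therefore $\overline A$ meets $\Pi$, and so does $\overline B$. Thus $\Pi$ consists of one point $x^*$ and (i) holds.

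The set $\overline A-\{x^*\}$ is open and closed in $X_0-\{x^*\}$, contains $A$ and misses $B$. This gives (ii). Item (iii) follows from lemma 4.2(b). □

**Proof of lemma 4.1.** Working in a $C^1$ chart of the manifold $h=0$, we may assume that there are no equality constraints. The constraint qualification gives $\xi$ with $\nabla g_j(x)\cdot\xi<0$ for all active $j$. If $f^a(x)=c$ we can also require $\nabla f^a(x)\cdot\xi<0$. In fact, since $x\notin K$, Farkas' lemma yields a descent direction in the linearized cone, and we add to it a small multiple of the previous $\xi$.

Take a small convex open neighborhood $O$ of $x$ in which these strict inequalities persist and the inactive constraints stay negative. If $f^a(x)<c$, require also that $f^a<c$ in $O$. Fix $\tau_0>0$ with $x+\tau_0\xi\in O$. There is an open ball $Z\subset O$ around this point in which $f^a<c$ and all $g_j<0$. Define

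$$U=X\cap O\cap(Z-\tau_0\xi),$$
$$P=Z\ \cup\ (U\cap f^a_{<c})\ \cup\ \{x'+\tau\xi\text{ with }x'\in U\text{ and }0<\tau\le\tau_0\}.$$

Then $P\subset f^a_{<c}\cap O$ is path connected and (4.1) holds. The inequalities in $O$ show that $U$ misses $K$. In particular, $K$ is closed.

Given $x\in F$, apply this result with a level above $f^a(x)$. We find arbitrarily small path connected subsets of $F$ containing neighborhoods of $x$. Hence the path components of open subsets of $F$ are open. □

**Proof of lemma 4.2.** Let $x\in X$ and $\varepsilon>0$. The set $K\cup\{x\}$ is compact and totally disconnected. Thus it splits into two disjoint compact sets, one of which contains $x$ and lies in $\mathbb B_{\varepsilon/2}(x)$. A small open neighborhood $O$ of this part satisfies $x\in O\subset\mathbb B_\varepsilon(x)$ and $\partial O\cap K=\emptyset$. Cover the compact set $X\cap\partial O$ with finitely many sets $U_i$ from lemma 4.1, with $P_i\subset\mathbb B_{2\varepsilon}(x)$.

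(a) Take $\varepsilon$ so small that $X_0\not\subset\overline O$. Let $Z$ be the union of $X_0\cap\overline O$ and those $\overline P_i$ which meet $X_0$. It is a compact neighborhood of $x$ in $X_0$, contained in $\mathbb B_{2\varepsilon}(x)$. By boundary bumping each component of $X_0\cap\overline O$ meets $\partial O$, and hence some $\overline P_i$. Thus $Z$ has finitely many components, and the one containing $x$ is the desired neighborhood.

(b) Suppose $O'$ is an open neighborhood of $x$ and $A'$ is a component of $f^a_{<c}\cap O'$ with $x\in\overline{A'}$. Take $\varepsilon$ so small that the open ball $O''$ with center $x$ and radius $3\varepsilon$ lies in $O'$ and does not contain $A'$.

Consider the components of $f^a_{<c}\cap O''$ which meet $A'\cap O$. They lie in $A'$. Each of them meets $\partial O$, since otherwise it would lie in $O$ and be a proper open and closed subset of $A'$. By (4.1) each of them contains some $P_i$, so there are finitely many. One of them must have $x$ in its closure.

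Starting from $O'=\mathbb R^n$ and repeating this step, we obtain path connected sets $A=A_0\supset A_1\supset\cdots$ which shrink to $x$. Choose $u_k\in A_k$ and join $u_k$ to $u_{k+1}$ inside $A_k$. The concatenation of these paths converges to $x$. □

### 6.5 Proofs for section 5.

**Proof of theorem 5.1.** By the Borel–Cantelli lemma, almost every $a=(b,q)\in(0,1)^n$ has irrational coordinates and satisfies

$$\operatorname{dist}(b,S^{-k}\mathbb Z)\ge(2S)^{-k}\quad\text{for all large }k.\tag{6.5}$$

Fix such an $a$. Let $\sigma^*=(r_k^*,w_k^*)$ be the sequence with $b(\sigma^*)=b$ and $r^*_{k,i}=\rho_k(q_i)$. If $n\ge3$ then $q(\sigma^*)=q$, and in all cases $E(\sigma^*,q)=0$. Define

$$y^*=y(\sigma^*),\qquad c=\Phi(w^*,q),\qquad\ell(y)=\varphi(y)+q\cdot y-c.$$

Equation (5.3) shows that $\ell(y^*)=0$. The function $f^a$ is convex in $t$. With $\theta(\tau)=|\tau|+\tau^2/4$, its profile $G(y)=\min_tf^a(t,y)-c$ is

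$$G(y)=\ell(y)-\theta(b-\beta(y))-\kappa_1\Delta_Y(y)^s+\kappa_2\Delta_\Gamma(y)^s+\operatorname{dist}(y,Q)^2.$$

We need two estimates. The first is that, for all $y$,

$$|\ell(y)|+\theta(b-\beta(y))\le C\|y-y^*\|^s+\operatorname{dist}(y,Q)^2.\tag{6.6}$$

The bound on $\theta$ follows from (5.4) and the boundedness of $\beta$. For $n\ge3$ the bound on $\ell$ also follows from (5.4). For $n=2$ there is an extra term $|q(y-y^*)|$. It is at most $2|y-y^*|^s$ if $|y-y^*|\le2$, and at most $\operatorname{dist}(y,Q)^2$ otherwise.

The second estimate is that, for $y$ in a neighborhood of $y^*$ which may depend on $a$,

$$\ell(y)-|b-\beta(y)|\le C\operatorname{dist}(y,Y)^s,\tag{6.7}$$

and the left side is negative if $y\in Y-\{y^*\}$.

To prove it, let $y(\sigma)$ be a point of $Y$ nearest to $y$ and put $\delta=\|y-y(\sigma)\|$. If $w\ne w^*$, let $k$ be the first index at which they differ. By (5.2), $k$ is large when $y$ is near $y^*$. The numbers $b$ and $b(\sigma)$ lie in different closed intervals of the grid $S^{-k}\mathbb Z$, so (6.5) gives $|b-b(\sigma)|\ge(2S)^{-k}$. By lemma 5.1(a),

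$$|\Phi(w,q)-c|\le|b-b(\sigma)|/2.$$

This bound is trivial if $w=w^*$. Combining it with (5.3) and (5.4) we get

$$\ell(y)-|b-\beta(y)|\le-\tfrac12|b-b(\sigma)|-E(\sigma,q)+\|q-q(\sigma)\|\,\delta+C\delta^s.\tag{6.8}$$

If $n\ge3$ then lemma 5.1(c) and Young's inequality give $\|q-q(\sigma)\|\,\delta\le E(\sigma,q)+C\delta^s$. If $n=2$ then $E=0$ and $|q|\delta\le\delta^s$. This proves (6.7). If $y\in Y-\{y^*\}$ then $\delta=0$ and $\sigma\neq\sigma^*$. Since the coordinates of $a$ are irrational, either $b(\sigma)\ne b$, or $n\ge3$ and $q(\sigma)\ne q$. In both cases the right side of (6.8) is negative.

We now choose $\kappa_1$. The terms $\Delta_\Gamma$ and $\operatorname{dist}(\cdot,Q)$ vanish on $\Gamma$. If $\kappa_1$ exceeds the constant in (6.7) then

$$G(y)<0\quad\text{for all }y\in\Gamma-\{y^*\}\text{ near }y^*.\tag{6.9}$$

For the points $y$ in lemma 5.3(b) and $|t|\le1$, the bound (6.6) gives

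$$f^a(t,y)-c\le(C-\kappa_1c_0^s)\|y-y^*\|^s<0\tag{6.10}$$

if $\kappa_1$ is large. We fix $\kappa_1$ with both properties, independently of $a$.

Next we choose $\kappa_2$. Let $\zeta(y)=\operatorname{dist}(y,\Gamma_-)-\operatorname{dist}(y,\Gamma_+)$. If $\zeta(y)=0$ then points of $\Gamma_-$ and $\Gamma_+$ nearest to $y$ are at most $2\operatorname{dist}(y,\Gamma)$ apart. Lemma 5.3(a) then gives $\|y-y^*\|\le(1+2/c_0)\operatorname{dist}(y,\Gamma)$. By (6.6), for these points

$$G(y)\ge-C(1+\kappa_1)\|y-y^*\|^s+\kappa_2\operatorname{dist}(y,\Gamma)^s\ge0$$

if $\kappa_2$ is large, again independently of $a$. Therefore $\zeta$ does not vanish in $f^a_{<c}$, and it has constant sign in each Valley.

Let $\Gamma'_\pm$ be a subarc of $\Gamma_\pm$ ending at $y^*$, with $y^*$ removed, which is so short that (6.9) holds on it. The set

$$P_\pm=\{(t,y)\text{ with }y\in\Gamma'_\pm\text{ and }f^a(t,y)<c\}$$

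is open in $\mathbb R\times\Gamma'_\pm$. Its projection onto $\Gamma'_\pm$ is open and surjective, and its fibers are intervals. Thus $P_\pm$ is connected and lies in a Valley $A_\pm$. These Valleys are different because $\zeta<0$ on $\Gamma'_-$ and $\zeta>0$ on $\Gamma'_+$. By (6.10), the closures of both contain $[-1,1]\times\{y^*\}$. □

**Proof of lemma 5.1.** (a) The difference is

$$\sum_i\sum_{j\ge k}\lambda^j(w_{j,i}-w'_{j,i})\int_0^{q_i}(-1)^{\rho_j(\tau)}\,d\tau.$$

Since $R$ is even or equal to one, the integrand is $(-1)^{\lfloor R^j\tau\rfloor}$ and the integral has absolute value at most $R^{-j}$. Now use $\lambda/R=1/(8S)$.

For the other items we write

$$E(\sigma,q)=\sum_i\int_{q_i(\sigma)}^{q_i}\big(\eta_i(w,\tau)-y_i(\sigma)\big)\,d\tau.$$

If $n=2$ the integrand vanishes, so assume that $n\ge3$.

(b) The interval between $q_i(\sigma)$ and $q_i(\sigma')$ has length at most $R^{1-k}$. The expansions of its interior points start with $r_{1,i},\dots,r_{k-1,i}$, so the integrand is bounded by $\lambda^{k-1}/2$ in absolute value.

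(c) Given $\tau\in[0,1)$ different from $q_i(\sigma)$, let $k$ be the first index with $\rho_k(\tau)\ne r_{k,i}$. The differences $\tau-q_i(\sigma)$ and $\eta_i(w,\tau)-y_i(\sigma)$ both have the sign of $\rho_k(\tau)-r_{k,i}$. In absolute value the first is at most $R^{1-k}\le\lambda^{(s-1)(k-1)}$ and the second is at least $\lambda^k/2$. Hence

$$|\eta_i(w,\tau)-y_i(\sigma)|\ge\frac\lambda2\,|\tau-q_i(\sigma)|^{1/(s-1)},$$

and (c) follows by integration. □

**Proof of lemma 5.2.** Define

$$\varphi(y(\sigma))=\Phi(w,q(\sigma))-q(\sigma)\cdot y(\sigma)\qquad\text{and}\qquad\beta(y(\sigma))=b(\sigma).$$

Then (5.3) is a restatement of the definition of $E$. Suppose $\sigma$ and $\sigma'$ first differ at index $k$, and write $y=y(\sigma)$ and $y'=y(\sigma')$. By (5.1) and (5.2),

$$|\beta(y')-\beta(y)|\le S^{1-k}\le C\|y'-y\|^s.$$

Thus $\beta$ has a $C^s$ extension with compact support, with zero gradient in $Y$ when $s>1$.

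If $n=2$ then $\varphi=0$ in $Y$ and we extend it by zero. If $n\ge3$ then (5.3) gives

$$\varphi(y')-\varphi(y)+q(\sigma)\cdot(y'-y)=\Phi(w',q(\sigma))-\Phi(w,q(\sigma))-E(\sigma',q(\sigma)).$$

By lemma 5.1, the absolute value of this expression is at most $C(8S)^{-k}\le C\|y'-y\|^s$. Moreover, $\|q(\sigma')-q(\sigma)\|\le CR^{-k}\le C\|y'-y\|^{s-1}$. Whitney's theorem extends $\varphi$ with gradient $-q(\sigma)$ at $y(\sigma)$.

The extensions have compact support, so their Hölder bounds are global. This gives (5.4). □

**Proof of lemma 5.3.** Let $u$ and $v$ be the centers of two opposite faces of $Q$. Choose disjoint polygonal arcs $J_0,\dots,J_L$ such that $J_0$ goes from $u$ to $T_1u$, $J_i$ goes from $T_iv$ to $T_{i+1}u$ for $0<i<L$, and $J_L$ goes from $T_Lv$ to $v$. Except for their endpoints, they must lie in the interior of $Q$ and outside the cubes $T_iQ$.

If $\nu=1$ we take $u=0$, number the intervals $T_iQ$ from left to right and use the gaps. If $\nu\ge2$ we draw the arcs in order. This is possible because, before the last one is drawn, the cubes and the previous arcs do not separate the interior of $Q$.

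Split $[0,1]$ in $2L+1$ intervals of length $\tau_0=1/(2L+1)$. To each path $\gamma$ from $u$ to $v$ in $Q$, associate the path which runs through

$$J_0,\ T_1\gamma,\ J_1,\ \dots,\ T_L\gamma,\ J_L$$

on these intervals, with fixed injective parametrizations of the $J_i$. This operation is a contraction in the uniform metric. Let $\gamma$ be its fixed point and $\Gamma$ the image of $\gamma$.

The path $\gamma$ meets $\partial Q$ only at times $0$ and $1$. Therefore, two different times with the same image must lie in the interval of a single piece $T_i\gamma$. Rescaling gives two such times which are $2L+1$ times farther apart, and this cannot go on forever. Thus $\Gamma$ is an arc. It is closed and contains each $T_i\Gamma$, so it contains $Y$. Since $Y$ lies in the interiors of the cubes $T_iQ$, it misses the $J_i$, and $Y\subset\gamma([\tau_0,1-\tau_0])$.

(a) We may assume that $y_-\ne y_+$. If both lie in one subarc $T_i\Gamma$ then so does $y^*$, and we apply $T_i^{-1}$ to the three points. This preserves their order, the ratios of their distances and the condition $y^*\in Y$. After finitely many steps one of $y_\pm$ lies outside the subarc $T_i\Gamma$ containing $y^*$.

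Since $y^*\in T_i(Y)$, the parameters of $y_-$ and $y_+$ then differ by at least $\tau_0^2$. As $\gamma$ is injective and continuous, $\|y_+-y_-\|$ is bounded below by a positive constant. On the other hand, $\|y_--y^*\|\le\operatorname{diam}Q$.

(b) For each $k$ there is a composition $T$ of $k$ of the maps $T_i$ with $y^*\in T(Y)$. The points $Tu\in\Gamma_-$ and $Tv\in\Gamma_+$ are within $\lambda^k\operatorname{diam}Q$ of $y^*$. Their distance to $T(Y)$ is at least $\lambda^k\operatorname{dist}(\partial Q,Y)$, and their distance to the rest of $Y$ is at least $\lambda^k/2$. □
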